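# FOURTH ORDER GOAL-ORIENTED ERROR ESTIMATES FOR CONSTRAINED OPTIMAL CONTROL OF A NONSMOOTH ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate the finite element error in the optimal value of a control constrained tracking problem for $-\Delta y+\lambda\max(0,y)=u$ on a convex polytope in $\mathbb R^n$, $n=2,3$. Yan, Chang and Yan obtained the order $O(h^2)$ for linear elements and piecewise constant controls. We use elements of degree $k\ge2$ on graded meshes with $O(h^{-n})$ cells, together with variational discretization of the control. If the desired state is in $H^1$ and the control bound is in $H^2$, the error is $O(h^4|\log h|^2)$ for $k=2$, $O(h^4|\log h|)$ for $k=3$, and $O(h^4)$ for $k\ge4$. We assume neither uniqueness, nor a second order condition, nor any property of the zero set of the optimal state or of the active set. Two-dimensional examples show that the order four cannot be improved for any $k$.

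## 1. Introduction.

This paper concerns the optimal value of the problem

$$\min_{u\in K}J(y,u)=\frac12\int_\Omega(y-y_d)^2dx+\frac\alpha2\int_\Omega u^2dx\tag{1}$$

subject to

$$-\Delta y+\lambda\max(0,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{2}$$

Here $\lambda,\alpha>0$, the domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope, and

$$K=\{u\in L^2(\Omega):u\le q\text{ a.e. in }\Omega\}.\tag{3}$$

Equations of type (2) model confined plasmas and partially loaded membranes; see [19] for references. The control problem is neither smooth nor convex, and its solutions need not be unique. Yan, Chang and Yan [19] therefore measured the discretization error in the goal functional. Building on [5], they obtained $|J(y,u)-J_h(y_h,u_h)|\le Ch^2$ for piecewise linear states and piecewise constant controls, assuming $u\in H^1(\Omega)$ [19, Theorem 3.4].

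First order conditions for the control of (2) were later studied by Christof, Clason, Meyer and Walther [6], and second order conditions by Nhu [13]. Clason, Nhu and Rösch [7] proved error estimates for a nonsmooth quasilinear problem, using second order conditions and a structural assumption on the optimal state. For the state equation alone, Nochetto [15] and Vexler [18] used $L^1$–$L^\infty$ duality to obtain almost second order estimates for linear elements and certain non-Lipschitz nonlinearities. We know of no earlier estimate of order above two for the value of (1)-(2).

For smooth problems, the error in the goal functional is essentially a product of the errors in the state and in the adjoint state [3]. This suggests the order $2k$ for elements of degree $k$. For (2) that argument fails in two places. The adjoint equation has a discontinuous coefficient, so its solution is in general not in $H^3$. Also, the linearization remainder is not quadratic where $y$ is close to zero, and the set $\{y=0\}$ may be irregular or have positive measure. For quadratic elements the usual duality argument gives only the order three (Remark 1).

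We prove that the order four nevertheless holds, up to logarithms if $k=2,3$ (Theorem 3.9), and that no degree gives a higher order (Theorem 4.1). The regularity assumptions, $y_d\in H^1(\Omega)$ and $q\in H^2(\Omega)$, involve only the data. The scheme differs from that of [19] in the degree $k\ge2$, in a grading of the mesh towards corners and edges, and in the use of Hinze's variational discretization [12]. The number of unknowns remains $O(h^{-n})$.

The hardest case is $k=2$. There the pointwise error is essentially $h^3|D^3y|$, and we show that the integral of $|D^3y|$ over a $t$-neighborhood of the zero set is essentially $O(t)$, however large that set is. This inequality takes the place of a structural assumption.

Section 2 describes the scheme. Section 3 contains the error analysis, and Section 4 gives the examples.

## 2. Weak form and finite element scheme.

We write $\|\cdot\|_{i,U}$ for the norm of $H^i(U)$, omitting $U=\Omega$, and $(\cdot,\cdot)$ for the $L^2$ inner product. We set $s^+=\max(0,s)$, and $|D^jv|$ is the Euclidean norm of the tensor of $j$-th derivatives. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $h$, and $a\simeq b$ means $a\lesssim b\lesssim a$. We need the space

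$$X(U)=\{v\in H^1(U):D^2v\text{ is a finite measure on }U\},\qquad\|v\|_{X(U)}=\|v\|_{1,U}+|D^2v|(U).$$

Note that $H^2(\Omega)\subset X:=X(\Omega)$.

The state $y=y(u)\in H_0^1(\Omega)$ is the unique solution of

$$(\nabla y,\nabla v)+\lambda(y^+,v)=(u,v)\qquad\forall v\in H_0^1(\Omega).\tag{4}$$

Let $\Sigma$ be the set of vertices of $\Omega$ if $n=2$, and the union of its closed edges if $n=3$. Put $r(x)=\operatorname{dist}(x,\Sigma)$. For $0<h\le\frac12$, let $T^h$ be conforming, uniformly shape regular simplicial meshes whose element diameters satisfy

$$h_\tau\simeq h\,(r(x)+h^2)^{1/2}\qquad\forall x\in\tau\in T^h.\tag{5}$$

This is a standard isotropic grading [1]. Since $r^{-s}$ is integrable for $s<2$, the mesh has $O(h^{-n})$ elements.

Fix $k\ge2$ and set

$$\nu=\max(4-k,0).$$

Let $V_0^h\subset H_0^1(\Omega)$ be the Lagrange space of degree $k$, let $I_h$ be nodal interpolation, and let $K^h=\{\min(q,v_h):v_h\in V_0^h\}\subset K$. The discrete problem is

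$$\min_{u_h\in K^h}J_h(y_h,u_h)=\frac12\int_\Omega(y_h-y_d)^2dx+\frac\alpha2\int_\Omega u_h^2dx\tag{6}$$

subject to

$$(\nabla y_h,\nabla v_h)+\lambda(y_h^+,v_h)=(u_h,v_h)\qquad\forall v_h\in V_0^h.\tag{7}$$

As in [19], integrals are evaluated exactly. We write $y_h(v)$ for the solution of (7) with right-hand side $v\in L^2(\Omega)$, and put $j(v)=J(y(v),v)$ and $j_h(v)=J_h(y_h(v),v)$.

Let $G$ be the solution operator of the Dirichlet problem for $-\Delta$, and let $G_h$ be its Galerkin approximation in $V_0^h$. Since $\Omega$ is convex,

$$\|Gf\|_2\lesssim\|f\|_0,\qquad\|\nabla Gf\|_{L^\infty}\lesssim\|f\|_{L^6}.\tag{8}$$

The first bound is in [10]. The second follows from the bound $C|x-\xi|^{1-n}$ for the gradient of the Green function [9, 11].

We also fix a Whitney cover relative to $\Sigma$, given by points $x_i\in\overline\Omega\setminus\Sigma$ and radii $R_i$ with the following properties.

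- The balls $B_{R_i/2}(x_i)$ cover $\Omega$.
- The sets $\Omega_i=\Omega\cap B_{8R_i}(x_i)$ have bounded overlap, and $r\simeq R_i$ on $\Omega_i$.
- Each $\Omega_i$ is a ball, or a half-ball centered at $x_i$ with flat part on $\partial\Omega$.

Such a cover exists because $\Omega\cap B_{cr(x)}(x)$ is a half-ball for all $x\in\partial\Omega\setminus\Sigma$, with $c=c(\Omega)>0$. Note that $\sum_iR_i^n\lesssim1$.

## 3. Goal-oriented error estimate.

### 3.1. Auxiliary results.

**Lemma 3.1.** *For $s,t\in\{0,1\}$, $f\in H^s(\Omega)$ and $g\in H^t(\Omega)$,*

$$\|\nabla(Gf-G_hf)\|_0\lesssim h^{1+s}\|f\|_s,\qquad|(Gf-G_hf,g)|\lesssim h^{2+s+t}\|f\|_s\|g\|_t.\tag{9}$$

*Moreover, $\|G_hf\|_X\lesssim\|f\|_0$.*

**Proof.** Let $v=Gf$ and $v_h=G_hf$. For $s=0$ the first bound follows from (8) and Céa's lemma.

For $s=1$, apply the local $H^3$ estimate on $\Omega_i$ to $v$ minus an affine function, chosen to vanish on the flat part if there is one. With Poincaré's inequality this gives

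$$\|D^3v\|_{0,\Omega\cap B_{R_i}(x_i)}\lesssim\|\nabla f\|_{0,\Omega_i}+R_i^{-1}\|D^2v\|_{0,\Omega_i}.$$

Hence $\|rD^3v\|_0\lesssim\|f\|_1$. If $r\ge h^2$ on $\tau$, then (5) gives $\|\nabla(v-I_hv)\|_{0,\tau}\lesssim h^2\|rD^3v\|_{0,\tau}$. On the other elements $h_\tau\lesssim h^2$, and this error is at most $Ch^2\|D^2v\|_{0,\tau}$. This proves the first bound. The second follows from

$$(Gf-G_hf,g)=(\nabla(Gf-G_hf),\nabla(Gg-G_hg)).$$

The measure $D^2v_h$ consists of the elementwise Hessians and the jumps of $\nabla v_h$. Compare $\nabla v_h$ with the mean of $\nabla v$ on each element. The inverse, trace and Poincaré inequalities yield

$$|D^2v_h|(\Omega)\lesssim\|D^2v\|_{L^1}+\sum_\tau h_\tau^{-1}\|\nabla(v-v_h)\|_{L^1(\tau)}\lesssim\|v\|_2+h^{-1}\|r^{-1/2}\|_0\|\nabla(v-v_h)\|_0\lesssim\|f\|_0.\qquad\square$$

The next fact is known; see Savaré [16]. We include the short proof.

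**Lemma 3.2.** *If $v\in X$, then $v^+\in X$ and $\|v^+\|_X\lesssim\|v\|_X$.*

**Proof.** The $H^1$ bound is clear. Let $v\in C_c^\infty(\mathbb R^n)$, and let $\beta$ be smooth and convex with $0\le\beta'\le1$. Then

$$D^2\beta(v)=\beta'(v)D^2v+\beta''(v)\nabla v\otimes\nabla v,\qquad\int\beta''(v)|\nabla v|^2=-\int\beta'(v)\Delta v.$$

So $\|D^2\beta(v)\|_{L^1}\lesssim\|D^2v\|_{L^1}$. By dilation, mollification and extension, a general $v\in X$ is the $L^1(\Omega)$ limit of such functions with $W^{2,1}(\mathbb R^n)$ norms at most $C\|v\|_X$. Let $\beta(s)\to s^+$ and use lower semicontinuity of the total variation. $\square$

The following lemma uses Barbu's penalization argument [2]; compare [6].

**Lemma 3.3.** *Let $q\in X$ and $y_d\in L^2(\Omega)$. Both $j$ and $j_h$ attain their minima on $K$, and all minimizers are bounded in $X$ independently of $h$. The minimizers of $j_h$ on $K$ are exactly the optimal controls of (6)-(7).*

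**Proof.** We treat $j_h$. For $j$, replace $G_h$ by $G$. Existence follows by the direct method. Let $\bar u$ be a minimizer, so that $j_h(\bar u)\le j_h(q)\le C$.

Replace $s^+$ in (7) by $\beta_\sigma(s)=\frac12(s+\sqrt{s^2+\sigma^2})$. By monotonicity this changes every state by at most $C\sigma$ in $H^1$. Let $u_\sigma$ minimize over $K$ the resulting functional plus $\frac12\|u-\bar u\|_0^2$, and let $y_\sigma$ be its state. Comparison with $\bar u$ gives $\|y_\sigma-y_d\|_0\le C$ and $\|u_\sigma-\bar u\|_0^2\le C\sigma$. The first order condition of this smooth problem is

$$(p_\sigma+\alpha u_\sigma+u_\sigma-\bar u,v-u_\sigma)\ge0\qquad\forall v\in K,$$

where $p_\sigma=G_hf_\sigma$ and $f_\sigma=y_\sigma-y_d-\lambda\beta_\sigma'(y_\sigma)p_\sigma$. Testing the equation for $p_\sigma$ with $p_\sigma$ shows that $\|f_\sigma\|_0\le C$.

For a weak limit $f$ of $f_\sigma$ we obtain $(G_hf+\alpha\bar u,v-\bar u)\ge0$ for all $v\in K$. Thus

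$$\bar u=\min(q,-G_hf/\alpha)=q-(q+G_hf/\alpha)^+\in K^h.$$

Lemmas 3.1 and 3.2 give the bound in $X$. $\square$

### 3.2. Third derivatives near the zero set.

Rolle's theorem is a classical tool for bounding zero sets and sublevel sets of smooth functions; see [4, 20]. We use it to prove a weighted inequality that requires no lower bound on any derivative.

**Lemma 3.4.** *For $Y\in C_c^4(\mathbb R^n)$, $n\le3$, and $t>0$, let*

$$Z_t=\{x:\operatorname{dist}(x,\{Y=0\})<t\}\cup\{|Y|\le t^3|D^3Y|\}.$$

*Then, with $C$ depending only on $n$,*

$$\int_{Z_t}|D^3Y|\,dx\le Ct\int_{\mathbb R^n}|D^4Y|\,dx.\tag{10}$$

**Proof.** We first prove (10) with $Z_t$ replaced by

$$S_t=\bigcup_{i=0}^2\{|D^iY|\le t|D^{i+1}Y|\}.$$

*Step 1: one dimension.* For each $a\in2^{\mathbb Z}$, consider those components $I$ of $\{a/2<|Y'''|<4a\}$ that meet $\{a\le|Y'''|<2a\}$. These intervals cover $\{Y'''\ne0\}$, each point lies in at most three of them, and $\int_I|Y''''|\ge a/2$. It therefore suffices to show $|S_t\cap I|\le Ct$.

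Suppose that $f$ and $f'$ have no zero on $[x-s,x+s]$ and that $\max|f'|\le8\min|f'|$ there. Then

$$|f(x)|\ge s\min|f'|\ge\tfrac s8\max|f'|.$$

Consequently $\max|f|\le3\min|f|$ on $[x-s/16,x+s/16]$.

By Rolle's theorem, $Y$, $Y'$ and $Y''$ together have at most six zeros in $I$. Let $x\in I$ be at distance more than $2^{12}t$ from these zeros and from $\partial I$. Apply the observation successively to $f=Y'',Y',Y$ with $s=2^{12}t,2^8t,2^4t$. Each time we get $|f(x)|\ge2t|f'(x)|>0$. Thus $x\notin S_t$, and $|S_t\cap I|\le Ct$.

*Step 2: several dimensions.* Fix a finite set $\mathcal V$ of unit vectors on which no nonzero homogeneous polynomial of degree at most six vanishes identically. By compactness,

$$\max_{\mathcal V}|p_1p_2|\ge c\,\|p_1\|\,\|p_2\|$$

for homogeneous polynomials $p_1,p_2$ of degree at most three. Hence, for each $x$ and each $i\le2$, some $v\in\mathcal V$ satisfies both

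$$|\partial_v^3Y(x)|\ge c|D^3Y(x)|\quad\text{and}\quad|\partial_v^{i+1}Y(x)|\ge c|D^{i+1}Y(x)|.$$

If $|D^iY(x)|\le t|D^{i+1}Y(x)|$, then also $|\partial_v^iY(x)|\le(t/c)|\partial_v^{i+1}Y(x)|$. Apply Step 1 on all lines parallel to $v$, integrate over these lines, and sum over $\mathcal V$. This proves the bound for $S_t$.

*Step 3: passage to $Z_t$.* Let $p_x$ be the cubic Taylor polynomial of $Y$ at $x$, and put

$$M_t(x)=\int_{B_t(x)}|x-\xi|^{1-n}|D^4Y(\xi)|\,d\xi.$$

Integration along rays from $x$ gives $t^{i-n}\|D^i(Y-p_x)\|_{L^1(B_t(x))}\le t^3M_t(x)$ for $0\le i\le3$. The embedding $W^{3,1}\subset C^0$, valid for $n\le3$, then yields

$$\sup_{B_t(x)}|Y-p_x|\le Ct^3M_t(x).$$

Let $x\in Z_t\setminus S_{2t}$. Then $t^i|D^iY(x)|<2^{-i}|Y(x)|$ for $i=1,2,3$. In particular $x$ is not in the second set defining $Z_t$, so $Y$ has a zero in $B_t(x)$. On this ball

$$|p_x|\ge\tfrac13|Y(x)|\ge t^3|D^3Y(x)|.$$

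Evaluating at the zero gives $|D^3Y(x)|\le CM_t(x)$. Since $\|M_t\|_{L^1}\le Ct\|D^4Y\|_{L^1}$, (10) follows. $\square$

### 3.3. Local estimates.

In this subsection we work on one set $\Omega_i$, after a rigid motion and a dilation. Let $\mathbb H$ be either $\mathbb R^n$ or $\{x_n>0\}$, and write $U_s(x)=\mathbb H\cap B_s(x)$ and $U_s=U_s(0)$. We assume that $\Omega\cap B_8=U_8$ and that the elements meeting $U_8$ have diameters between $c\varepsilon$ and $\varepsilon$. Here $\varepsilon\le\varepsilon_0\le\frac1{10}$, and $\varepsilon_0$ is fixed in Lemma 3.6. Constants depend only on $n$, $k$, $c$ and the shape regularity.

Let $y\in H^2(\Omega)\cap H_0^1(\Omega)$ with $\Delta y\in X$, let $v_h\in V_0^h$ be its Ritz projection, and let $\eta=y-v_h$. We put

$$L=1+|\log\varepsilon|,\qquad[y]=\|y\|_{0,U_8}+\|\Delta y\|_{X(U_8)},\qquad P=\varepsilon^2\|\nabla\eta\|_{0,U_8}+\|\eta\|_{-1,U_8},$$

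where $H^{-1}$ is the dual of $H_0^1$, and

$$\Theta=L^\nu(\varepsilon^4[y]+P).$$

We denote by $\Gamma$ the fundamental solution of $-\Delta$. In the half-space case, functions and measures are extended oddly before convolution with $\Gamma$.

**Lemma 3.5.** *There is $Y\in C_c^4(\mathbb R^n)$, smooth on $\overline{\mathbb H}$, such that*

$$\|y-Y\|_{L^1(U_5)}+\varepsilon^4\|Y\|_{W^{4,1}(\mathbb R^n)}\lesssim\varepsilon^4L[y],\tag{11}$$

$$\|D^3(y-Y)\|_{L^1(U_5)}+\varepsilon^2\|D^5Y\|_{L^1(U_5)}\lesssim\varepsilon[y].\tag{12}$$

**Proof.** Local regularity gives $\|y\|_{3,U_7}\lesssim[y]$. Take a radial $\theta\in C_c^\infty(B_7)$ with $\theta=1$ on $B_6$, and set $v=\theta y$ and $f=-\Delta v$. Then $\|f\|_{X(\mathbb H)}\lesssim[y]$.

For $i,l<n$ we have $\partial_i\partial_lv=\Gamma*\partial_i\partial_lf$, because tangential derivatives commute with odd extension. Moreover $\partial_n^2v=-f-\sum_{i<n}\partial_i^2v$. Hence every third derivative of $v$ is a linear combination of components of $\nabla f$ and of functions $\nabla\Gamma*\mu$, where the measures $\mu$ are supported in $B_7$ and have mass at most $C[y]$.

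Split $\nabla f$ by a one-sided mollification at scale $\varepsilon$, and split $\nabla\Gamma$ by a smooth cutoff at radius $\varepsilon$. Since $|D^i\Gamma(x)|\lesssim|x|^{2-n-i}$ for $i\ge1$, we obtain $D^3v=g_1+g_2$ with

$$\|g_1\|_{L^1(U_8)}\lesssim\varepsilon[y],\qquad\|\nabla g_2\|_{L^1(U_8)}\lesssim L[y],\qquad\|D^2g_2\|_{L^1(U_8)}\lesssim\varepsilon^{-1}[y].\tag{13}$$

Choose $\omega\in C_c^\infty(B_1\cap\{\xi_n>0\})$ with $\int\omega p=p(0)$ for all polynomials $p$ of degree at most three. On $\overline{\mathbb H}$ set $Y(x)=\int v(x+\varepsilon\xi)\omega(\xi)\,d\xi$. Applying this averaging to $g_1$ and $g_2$ separately, we get (12) and $\|Y\|_{W^{4,1}(\mathbb H)}\lesssim L[y]$ from (13). By Taylor's formula,

$$Y(x)-v(x)=\frac{\varepsilon^3}2\int\!\!\int_0^1(1-s)^2\big(D^3v(x+s\varepsilon\xi)-D^3v(x)\big)[\xi,\xi,\xi]\,\omega(\xi)\,ds\,d\xi.$$

By (13), the $L^1(U_5)$ norm of this function is at most $C\varepsilon^4L[y]$. In the half-space case we finally extend $Y$ by a reflection of higher order. $\square$

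We shall use the following duality inequality twice. Let $\psi\in L^2(\mathbb H)$ vanish outside $U_5$, let $\zeta=\Gamma*\psi$, and let $\theta$ be as above. The function $\psi+\Delta(\theta\zeta)=2\nabla\theta\cdot\nabla\zeta+\zeta\Delta\theta$ belongs to $H_0^1(U_8)$, with norm at most $C\|\psi\|_{L^1}$. On elements not contained in $B_6$ we have $|D^3(\theta\zeta)|\lesssim\|\psi\|_{L^1}$. Integration by parts and $(\nabla\eta,\nabla I_h(\theta\zeta))=0$ therefore give

$$|(\eta,\psi)|\le\sum_{\tau\subset B_6}\int_\tau|\nabla\eta|\,|\nabla(\zeta-I_h\zeta)|\,dx+CP\|\psi\|_{L^1}.\tag{14}$$

We also need the local energy estimate of Nitsche and Schatz [14], in the form valid up to the boundary [8]. There is a constant $N_0\ge1$ such that, for $x\in U_4$ and $N_0\varepsilon\le\delta\le\frac1{10}$,

$$\|\nabla\eta\|_{0,U_\delta(x)}\lesssim\|\nabla(y-I_hy)\|_{0,U_{2\delta}(x)}+\delta^{-1}\|y-I_hy\|_{0,U_{2\delta}(x)}+\delta^{-1}\|\eta\|_{0,U_{2\delta}(x)}.\tag{15}$$

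The next lemma is an $L^1$ counterpart of the error expansion inequalities of Schatz [17]. We put

$$A=|D^3Y|\ \text{ if }k=2,\qquad A=0\ \text{ if }k\ge3.$$

**Lemma 3.6.** *There are constants $N\ge1$, $\varepsilon_0$ and $C_*$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\delta=N\varepsilon$, and $E(x)=\delta^{-n/2}\|\nabla\eta\|_{0,U_\delta(x)}$ for $x\in U_7$. Then*

$$\|(|\eta|-C_*\varepsilon^3A)^+\|_{L^1(U_1)}+\varepsilon\|(E-C_*\varepsilon^2A)^+\|_{L^1(U_3)}\lesssim\Theta.\tag{16}$$

**Proof.** Let $N\ge N_0$ and $\varepsilon_0=1/(10N)$, and extend $E$ by zero. With $m=\min(k,4)$, define

$$a=\big(|D^3(y-Y)|+\varepsilon^{m-2}|D^{m+1}Y|\big)\mathbf 1_{U_5},\qquad\Lambda(x)=c_0\,\delta^{m-1}(\delta+|x|)^{1-n-m},$$

where $c_0$ is chosen so that $\int\Lambda=1$. Since $W^{3,1}(\tau)\subset C(\bar\tau)\cap H^1(\tau)$, the Bramble–Hilbert lemma, applied to $y-Y$ and to $Y$, gives

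$$\|y-I_hy\|_{L^\infty(\tau)}+\varepsilon^{1-n/2}\|\nabla(y-I_hy)\|_{0,\tau}\lesssim\varepsilon^{3-n}\int_\tau a\qquad(\tau\subset B_5).\tag{17}$$

*Step 1: a convolution inequality.* Let $x\in U_4$, and let $\psi$ vanish outside $U_{2\delta}(x)$ with $\|\psi\|_0=\delta^{-n/2}$. Then $\|\psi\|_{L^1}\lesssim1$ and $\|D^2\zeta\|_{0,\mathbb R^n}\lesssim\delta^{-n/2}$. The elements meeting $B_{4\delta}(x)$ thus contribute to (14) at most

$$C\varepsilon\delta^{-n/2}\|\nabla\eta\|_{0,U_{5\delta}(x)}\lesssim\varepsilon\delta^{-n}\int_{U_{6\delta}(x)}E\lesssim\varepsilon(\Lambda*E)(x).$$

Here we covered $U_{5\delta}(x)$ by boundedly many balls of radius $\delta/2$.

On the other elements, $|D^{m+1}\zeta(\xi)|\lesssim|x-\xi|^{1-n-m}$, so $|\nabla(\zeta-I_h\zeta)(\xi)|\lesssim\varepsilon\Lambda(x-\xi)$. The function $E$ dominates the local means of $|\nabla\eta|$, and $\Lambda$ varies by a bounded factor on balls of radius $\delta$. Hence these elements also contribute at most $C\varepsilon(\Lambda*E)(x)$. Taking the supremum over $\psi$, we find

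$$\delta^{-n/2}\|\eta\|_{0,U_{2\delta}(x)}\le C\varepsilon(\Lambda*E)(x)+CP,\tag{18}$$

with $C$ independent of $N$.

Insert (17) and (18) in (15). The coefficient of $\Lambda*E$ is $C/N$, and we fix $N$ so that it is at most $\frac12$. This gives

$$E\le\tfrac12\Lambda*E+C_1\varepsilon^2\Lambda*a+CP/\varepsilon\qquad\text{in }U_4.\tag{19}$$

*Step 2: absorption.* We have

$$\int\Lambda(x)\min(1,|x|)\,dx\lesssim\begin{cases}\varepsilon L,&k=2,\\ \varepsilon,&k\ge3.\end{cases}\tag{20}$$

The function $d=(\Lambda*a+\Lambda*A-2A)^+$ satisfies

$$\|d\|_{L^1}\lesssim\varepsilon L^\nu[y].\tag{21}$$

Indeed, for $k\ge3$ we have $\|d\|_{L^1}=\|a\|_{L^1}$, and Lemma 3.5 applies. For $k=2$ we use (12) and the bound $\|\Lambda*A-A\|_{L^1}\lesssim\varepsilon L\|A\|_{W^{1,1}}\lesssim\varepsilon L^2[y]$, which follows from (20) and (11).

Put $w=(E-2C_1\varepsilon^2A)^+$. By (19),

$$w\le\tfrac12\Lambda*w+C_1\varepsilon^2d+CP/\varepsilon\qquad\text{in }U_4.\tag{22}$$

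Take $\varphi\in C_c^\infty(B_4)$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_3$. By (20), $|\Lambda*\varphi-\varphi|\lesssim\varepsilon L^\nu$. Also $\|w\|_{L^1}\le\|E\|_{L^1}\lesssim P/\varepsilon^2$. Therefore

$$\int\varphi\,(\Lambda*w)\le\int\varphi w+CL^\nu P/\varepsilon.$$

Multiply (22) by $\varphi$, integrate, and absorb the term $\frac12\int\varphi w$. With (21) we obtain

$$\int\varphi w+\int\varphi\,(\Lambda*w)\lesssim\Theta/\varepsilon.\tag{23}$$

This bounds the second term in (16). Finally, an inverse inequality for $I_hy-v_h$, together with (17) and (18), gives in $U_1$

$$|\eta|\lesssim\varepsilon^3\Lambda*a+\varepsilon\Lambda*E+P\lesssim\varepsilon^3A+\varepsilon^3d+\varepsilon\Lambda*w+P.$$

So (21) and (23) bound the first term as well. $\square$

We can now estimate the error in the nonsmooth term.

**Lemma 3.7.** *Let $z$ be Lipschitz on $\overline{\mathbb H}$ with $|\nabla z|\le1$, and let $z$ vanish on $\partial\mathbb H$ and outside $B_1$. Then*

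$$|(y^+-v_h^+,z)|\lesssim\Theta.$$

**Proof.** We have $|z|\le1$ and $|y^+-v_h^+|\le|\eta|$, so for $k\ge3$ the claim follows from (16). Let $k=2$ and $\chi=\mathbf 1_{\{Y>0\}}$.

*Step 1: the linearization remainder.* The function $y^+-v_h^+-\chi\eta$ is bounded in modulus by $|\eta|$. It vanishes where $|Y|>|\eta|+|y-Y|$, since $y$, $v_h$ and $Y$ have the same sign there. Put

$$\eta_0=(|\eta|-C_*\varepsilon^3A)^++|y-Y|.$$

At the remaining points, both $|Y|$ and $|\eta|$ are at most $C_*\varepsilon^3A+\eta_0$. If $\eta_0\ge\varepsilon^3A$, then $|\eta|\lesssim\eta_0$. Otherwise the point lies in $Z_{C\varepsilon}$ and $|\eta|\lesssim\varepsilon^3A$. By (10), (11) and (16),

$$\|y^+-v_h^+-\chi\eta\|_{L^1(U_1)}\lesssim\|\eta_0\|_{L^1(U_1)}+\varepsilon^3\int_{Z_{C\varepsilon}}A\lesssim\Theta.$$

*Step 2: the linear term.* We apply (14) with $\psi=\chi z$. On elements not contained in $B_2$ we have $|D^3\zeta|\lesssim1$, so they contribute at most $CP$.

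Let $x\in\tau\subset B_2$, and put $\rho_0(x)=\operatorname{dist}(x,\{Y=0\})$ and $\rho=\varepsilon+\rho_0$. For all $\xi\in\mathbb R^n$,

$$|\psi(\xi)-\psi(x)|\lesssim\min(1,|\xi-x|)+\mathbf 1_{\{|\xi-x|\ge\rho_0(x)\}}.\tag{24}$$

This also holds for the odd extension. Indeed, $z$ extends as a Lipschitz function, and reflecting a point into $\mathbb H$ does not increase its distance from $x$.

Write $\psi=\psi(x)\mathbf 1_{B_4(x)}+\psi_1+\psi_2$, where $\psi_1$ and $\psi_2$ are the restrictions of $\psi-\psi(x)$ to $B_{2\varepsilon}(x)$ and to $B_4(x)\setminus B_{2\varepsilon}(x)$. The Newton potential of the first term is a quadratic polynomial on $\tau$, so $I_h$ reproduces it. By (24), the Newton potentials $\zeta_1,\zeta_2$ of the other two terms satisfy

$$\|D^2\zeta_1\|_{0,\mathbb R^n}=\|\psi_1\|_{0,\mathbb R^n}\lesssim\varepsilon^{1+n/2}\big(1+\rho(x)^{-1}\big),$$

$$\|D^3\zeta_2\|_{L^\infty(\tau)}\lesssim\int|\xi-x|^{-n-1}|\psi_2(\xi)|\,d\xi\lesssim L+\rho(x)^{-1}.$$

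Thus $\|\nabla(\zeta-I_h\zeta)\|_{0,\tau}\lesssim\varepsilon^{2+n/2}(L+\rho(x)^{-1})$. Moreover $\|\nabla\eta\|_{0,\tau}\lesssim\varepsilon^{n/2}E(x)$. We average over $x\in\tau$ and sum over $\tau$. Using (16) and $\rho\ge\varepsilon$, we get

$$|(\eta,\chi z)|\lesssim P+\varepsilon^2\int_{U_2}E\,(L+\rho^{-1})\lesssim\Theta+\varepsilon^4\int\frac A\rho.$$

A dyadic decomposition with respect to $\rho$, followed by (10) and (11), gives

$$\int\frac A\rho\lesssim\|A\|_{L^1}+\sum_{\substack{t=2^i\varepsilon\le2\\ i\ge1}}\frac1t\int_{Z_t}A\lesssim L\|Y\|_{W^{4,1}}\lesssim L^2[y].$$

Hence $|(\eta,\chi z)|\lesssim\Theta$, and together with Step 1 this proves the lemma. $\square$

### 3.4. Global estimates.

**Lemma 3.8.** *For $u\in X$ and $g\in H^1(\Omega)$,*

$$\|y(u)-y_h(u)\|_0\lesssim h^3\|u\|_1,\qquad|(y(u)-y_h(u),g)|\lesssim h^4|\log h|^\nu\|u\|_X\|g\|_1.$$

**Proof.** Write $y=y(u)$, $y_h=y_h(u)$, $F=u-\lambda y^+$, $v_h=G_hF$ and $\eta=y-v_h$. By (8) and Lemma 3.2, $\|F\|_1\lesssim\|u\|_1$ and $\|F\|_X\lesssim\|u\|_X$. By (9),

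$$h^2\|\nabla\eta\|_0+h\|\eta\|_0+\|\nabla G\eta\|_0\lesssim h^4\|u\|_1.\tag{25}$$

*Step 1: summation of the local estimates.* We claim that every $z$ with $|\nabla z|\le1$ and $z|_{\partial\Omega}=0$ satisfies

$$|(y^+-v_h^+,z)|\lesssim h^4|\log h|^\nu\|u\|_X.\tag{26}$$

Let $(\theta_i)$ be a nonnegative partition of unity subordinate to the balls $B_{R_i}(x_i)$, with $|\nabla\theta_i|\lesssim R_i^{-1}$. Since $|z|\le r$, we have $|\nabla(\theta_iz)|\lesssim1$.

Let $C_2$ be a large constant. On the balls with $R_i\le C_2h^2$ we have $|z|\lesssim h^2$. Their total contribution to (26) is at most $Ch^2\|\eta\|_0\lesssim h^5\|u\|_1$.

For any other ball, rescale $\Omega_i$ to $U_8$ and write $R=R_i$. By (5), the rescaled mesh size is $\varepsilon\simeq hR^{-1/2}$. Thus $\varepsilon\le\varepsilon_0$ if $C_2$ is large enough, and $L\lesssim|\log h|$. The rescaled quantities satisfy

$$[y]\lesssim R^{1-n/2}\big(\|y/r\|_{0,\Omega_i}+\|F\|_{1,\Omega_i}\big)+R^{4-n}|D^2F|(\Omega_i),$$

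$$P\lesssim R^{-1-n/2}\big(h^2\|\nabla\eta\|_{0,\Omega_i}+\|\nabla G\eta\|_{0,\Omega_i}\big).$$

The rescaled function $\theta_iz$ has Lipschitz constant at most $CR$. Lemma 3.7 therefore bounds $|(y^+-v_h^+,\theta_iz)|$ by $CR^{n+1}\Theta$, which is at most $C|\log h|^\nu$ times

$$R^{n/2}\Big(h^4\|y/r\|_{0,\Omega_i}+h^4\|F\|_{1,\Omega_i}+h^2\|\nabla\eta\|_{0,\Omega_i}+\|\nabla G\eta\|_{0,\Omega_i}\Big)+h^4|D^2F|(\Omega_i).$$

By (8), $|y|/r\le\|\nabla y\|_{L^\infty}\lesssim\|F\|_1$. We sum over $i$, using the Cauchy–Schwarz inequality, the bounded overlap, $\sum R_i^n\lesssim1$ and (25). This proves (26).

*Step 2: the discrete state.* Put $e_h=v_h-y_h$, and write $\lambda(v_h^+-y_h^+)=be_h$ with $0\le b\le\lambda$. Then

$$(\nabla e_h,\nabla w_h)+(be_h,w_h)=-\lambda(y^+-v_h^+,w_h)\qquad\forall w_h\in V_0^h.\tag{27}$$

The choice $w_h=e_h$ gives $\|e_h\|_1\lesssim\|\eta\|_0$. With (25) this proves the first assertion.

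Let $z_h\in V_0^h$ solve $(\nabla z_h,\nabla w_h)+(bz_h,w_h)=(g,w_h)$ for all $w_h\in V_0^h$. Then $\|z_h\|_1\lesssim\|g\|_0$, so $\|g-bz_h\|_{L^6}\lesssim\|g\|_1$. For $z=G(g-bz_h)$, (8) and (9) give

$$\|\nabla z\|_{L^\infty}\lesssim\|g\|_1,\qquad\|z-z_h\|_0\lesssim h^2\|g\|_1.$$

Taking $w_h=z_h$ in (27), we obtain

$$(y-y_h,g)=(\eta,g)-\lambda(y^+-v_h^+,z)+\lambda(y^+-v_h^+,z-z_h).$$

The first term is bounded by (9) and the second by (26). The third is at most $Ch^5\|u\|_1\|g\|_1$. $\square$

The main result now follows from the two-sided comparison of optimal values used in [19].

**Theorem 3.9.** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polytope, let $k\ge2$, and let the meshes be shape regular and satisfy (5). Assume that $y_d\in H^1(\Omega)$ and $q\in H^2(\Omega)$, or more generally $q\in X$. Then all global solutions $(y,u)$ of (1)-(2) and $(y_h,u_h)$ of (6)-(7) satisfy*

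$$|J(y,u)-J_h(y_h,u_h)|\le C\begin{cases}h^4|\log h|^2,&k=2,\\ h^4|\log h|,&k=3,\\ h^4,&k\ge4.\end{cases}$$

*The same bound holds for $J(y(u_h),u_h)-J(y,u)\ge0$. The constant depends only on $\Omega$, $k$, $\lambda$, $\alpha$, the mesh constants, $\|y_d\|_1$ and $\|q\|_X$.*

**Proof.** Let $v\in\{u,u_h\}$ and $e=y(v)-y_h(v)$. By Lemma 3.3, $\|v\|_X\le C$. Lemma 3.8 with $g=y(v)-y_d$ gives

$$|j(v)-j_h(v)|=\big|(e,y(v)-y_d)-\tfrac12\|e\|_0^2\big|\le Ch^4|\log h|^\nu.$$

By Lemma 3.3, $u_h$ minimizes $j_h$ on all of $K$. Therefore

$$j(u)-j_h(u)\le j(u)-j_h(u_h)\le j(u_h)-j_h(u_h),$$

which proves the first claim. The second follows from

$$0\le j(u_h)-j(u)\le\big(j(u_h)-j_h(u_h)\big)+\big(j_h(u)-j(u)\big).\qquad\square$$

**Remark 1.** Lower orders need only the $L^2$ error of the state. For $s\in\{0,1\}$, (9) and (27) give $\|y(v)-y_h(v)\|_0\lesssim h^{2+s}\|v\|_s$. If $q\in H^s(\Omega)$, the projection formula in the proof of Lemma 3.3 bounds all optimal controls in $H^s(\Omega)$. So for $y_d\in L^2(\Omega)$, the error in the optimal value is $O(h^2)$ if $q\in L^2(\Omega)$ and $O(h^3)$ if $q\in H^1(\Omega)$.

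**Remark 2.** In addition to the assumptions of Theorem 3.9, suppose as in [19, Remark 3] that $j(v)-j(u)\ge c\|v-u\|_0^2$ for all $v\in K$ in an $L^2$ neighborhood of $u$. Then every discrete optimal control in this neighborhood satisfies

$$\|u-u_h\|_0\le Ch^2|\log h|^{\nu/2}.$$

The corresponding bound for the scheme of [19] is $O(h)$.

## 4. Examples with exact order four.

We show that the exponent four in Theorem 3.9 cannot be raised. For $k\ge3$ the obstruction is the kink of the nonlinearity.

Let $\Omega=(-1,1)\times(0,1)$ and $h=2^{-i}$. We use meshes satisfying (5) which, in the strip $|x_1|\le\frac12$, consist of the halved squares of the grid $h\mathbb Z^2$. They can be obtained from uniform meshes by bisection near the corners.

**Theorem 4.1.** *For every $k\ge2$ and all $\lambda,\alpha>0$, there are $q\in C^\infty(\overline\Omega)$, $y_d\in W^{3,\infty}(\Omega)$ and $c>0$ such that, on infinitely many of these meshes,*

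$$J(y,u)-J_h(y_h,u_h)\ge ch^4.$$

**Proof.** Let $g=\cos(\pi x_1/2)\sin(\pi x_2)$, so that $g>0$ and $-\Delta g=\mu g$ with $\mu=5\pi^2/4$. We first find $q=Q(x_1)\sin(\pi x_2)$, with $Q$ smooth and $Q(\pm1)=0$, such that

$$(y(q)-y_h(q),g)\le-ch^4\qquad\text{for infinitely many }h.\tag{28}$$

For such $q$ we have $y(q)=W(x_1)\sin(\pi x_2)\in W^{3,\infty}(\Omega)$, where

$$-W''+\pi^2W+\lambda W^+=Q,\qquad W(\pm1)=0.$$

*Step 1: the energy error.* Define

$$\mathcal E_v(w)=\tfrac12\|\nabla w\|_0^2+\tfrac\lambda2\|w^+\|_0^2-(v,w),\qquad\Psi_h(v)=\min_{V_0^h}\mathcal E_v-\min_{H_0^1(\Omega)}\mathcal E_v.$$

The two minimizers are $y_h(v)$ and $y(v)$. The functional $\mathcal E_v$ is strongly convex and has a Lipschitz derivative. Hence $\Psi_h$ is continuously differentiable, and

$$\Psi_h(v)\simeq\min_{w_h\in V_0^h}\|\nabla(y(v)-w_h)\|_0^2,\qquad\Psi_h'(v)f=(y(v)-y_h(v),f).\tag{29}$$

*Step 2: the case $k=2$.* Take $q=-g$. Then $y(q)=-g/\mu$ is smooth and is not a quadratic polynomial, so (29) and a scaling argument give $\Psi_h(q)\ge ch^4$. Since $\Psi_h(tq)=t^2\Psi_h(q)$ for $t>0$, we get $\Psi_h'(q)g=-2\Psi_h(q)$. This proves (28).

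*Step 3: the case $k\ge3$.* The right-hand side $2\pi^2\sin(\pi x_1)+\lambda(\sin\pi x_1)^+$ gives $W=\sin(\pi x_1)$. Approximate it uniformly by a polynomial $Q_0$ with $Q_0(\pm1)=0$. Put $q_t=Q_0(x_1)\sin(\pi x_2)+tg$, and let $W_t$ be the corresponding profile.

If the approximation is close enough and $t$ ranges over a small interval $I$ around zero, then $W_t$ is $C^1$-close to $\sin(\pi x_1)$. It has exactly one zero $\xi(t)$ in $(-1,1)$. This zero lies in $(-\frac14,\frac14)$, where $1\le W_t'\le4$. By the comparison principle, $W_{t'}-W_t\simeq t'-t$ on this interval for $t'>t$. Thus $\xi$ is bi-Lipschitz. On either side of $\xi(t)$ the function $W_t$ is smooth, uniformly in $t$. At $\xi(t)$ its third derivative jumps by $\lambda W_t'(\xi(t))\ge\lambda$.

If $\xi(t)\in h\mathbb Z$, the state is smooth on every element, and (29) gives $\Psi_h(q_t)\le Ch^6$.

If $\xi(t)\in h(\mathbb Z+\frac12)$, consider the triangles in $\{\frac14\le x_2\le\frac34\}$ that are cut by the line $x_1=\xi(t)$. There are at least $c/h$ of them. On each, the state is the sum of a cubic polynomial, a term $c_\tau((x_1-\xi(t))^+)^3$ with $c_\tau\ge c$, and a remainder whose gradient is $O(h^3)$. By scaling, its distance from the polynomials of degree $k$ in the $H^1(\tau)$ seminorm is at least $ch^3$ for small $h$. Hence $\Psi_h(q_t)\ge ch^5$.

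Every subinterval of $I$ of length $Ch$ contains a parameter of the second kind followed by one of the first kind. By the mean value theorem, for small $h$ it therefore meets the open set

$$O_h=\{t\in I:\Psi_h'(q_t)g<-c'h^4\},$$

where $c'>0$ is independent of $h$. Thus $\bigcup_{h<h_0}O_h$ is open and dense in $I$ for every $h_0>0$. By Baire's theorem, some $t$ belongs to infinitely many $O_h$. Then $q=q_t$ satisfies (28).

*Step 4: the control problem.* Since $Q(\pm1)=0$, we can choose $M>0$ with $\alpha q\le Mg/(\mu+\lambda)$. Put $y_d=y(q)+Mg$.

For $v\in K$, the function $w=y(q)-y(v)$ solves $-\Delta w+bw=q-v\ge0$ with some $0\le b\le\lambda$. Hence $w\ge0$, and testing with $g$ gives $(\mu+\lambda)(g,w)\ge(g,q-v)$. By convexity of $J$ in the pair $(y,u)$,

$$j(v)-j(q)\ge M(g,w)-\alpha(q,q-v)\ge\Big(\frac{Mg}{\mu+\lambda}-\alpha q,\;q-v\Big)\ge0.$$

So $q$ is a globally optimal control. With $e=y(q)-y_h(q)$, Lemma 3.3, Lemma 3.8 and (28) give

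$$J_h(y_h,u_h)\le j_h(q)=j(q)+M(e,g)+\tfrac12\|e\|_0^2\le J(y,u)-cMh^4+Ch^6$$

for infinitely many $h$. $\square$

**Remark 3.** For $k\ge4$ the bounds of Theorems 3.9 and 4.1 match. For $k=2,3$ they differ by a logarithmic factor, and we do not know whether this factor is needed.
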